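# THE BREAKDOWN DEGREE OF LEAST SQUARES POLYNOMIAL REGRESSION ON A BALL UNDER LONG-RANGE DEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the degree at which least squares polynomial regression stops being consistent on the unit ball of $\mathbb R^d$, $d\ge2$. The $n$ design points are i.i.d. with a continuous positive density, whose minimum on the boundary, relative to the uniform law, is $\varrho_0$. The errors are long-range dependent and independent of the design. Let $k\to\infty$ be the total degree and $N$ the number of coefficients, and suppose that $kN/(\varrho_0n\log n)\to\theta$. For regression functions with approximation error $O(N^{-1/d})$, the integrated risk of the untruncated estimator tends to zero if $\theta<1$. It tends to infinity if $\theta>1$, and this divergence also holds for the uniform design on every convex body. The main step is to determine the exact exponential order of the smallest eigenvalue of the normal equations matrix on the ball, when $N=o(n)$ and $kN$ is at least of order $n\log n$.

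2020 *Mathematics Subject Classification*: 62G08, 62G20, 41A17, 60B20.

*Key words and phrases*: series regression, random design, multivariate polynomials, smallest eigenvalue, lower bound.

## 1. Introduction

Let $A\subset\mathbb R^d$ be a convex body and $\mu$ the uniform probability on it. We observe $Y_i=f(X_i)+\eta_i$, $i=1,\dots,n$, where the $X_i$ are i.i.d. with density $\varrho$ with respect to $\mu$. The errors are independent of the design and have mean zero, variance $\sigma_\eta^2>0$ and covariances $E\eta_i\eta_{i+j}=C_\eta j^{-\gamma}$, $0<\gamma<1$. The variance $v_n$ of their arithmetic mean is $O(n^{-\gamma})$ [11, Lemma 2.1]. With $X$ a new design point, we write $\|g\|^2=Eg(X)^2$ and $\|g\|_n^2=n^{-1}\sum_i g(X_i)^2$. We assume $\|f\|<\infty$.

Let $\Pi_k$ be the space of polynomials of total degree at most $k$, of dimension $N=\binom{k+d}{d}\le n$. Denote by $f_N$ the projection of $f$ onto $\Pi_k$ for the norm $\|\cdot\|$, by $\hat f_N$ the least squares estimator, and by $h(x)\in\mathbb R^N$ the vector of values of an orthonormal basis. The matrix
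$$H_n=\frac1n\sum_{i=1}^n h(X_i)h(X_i)^T$$
is almost surely invertible, since its determinant is a nonzero polynomial. Its smallest eigenvalue is $\lambda_n=\min_{p\in\Pi_k}\|p\|_n^2/\|p\|^2$. Put
$$K_n(x)=\frac1n h(x)^TH_n^{-1}h(x)=\max_{p\in\Pi_k}\frac{p(x)^2}{\sum_i p(X_i)^2},\qquad \kappa_n=EK_n(X)=\frac1nE\operatorname{tr}H_n^{-1}.$$
Finally, let $M_N^2=\sup_A\sum_{j\le N}e_j^2$, where $(e_j)$ is a basis of $\Pi_k$ orthonormal in $L^2(\mu)$.

Popiński [11] obtained convergence rates in this model, for general orthonormal systems, under the condition $NM_N^2/n\to0$. That condition keeps $\lambda_n$ above $1/2$ with probability tending to one. Cohen, Davenport and Leviatan [5] and Belloni et al. [2] showed that $M_N^2\log N/n\to0$ suffices for this purpose. We ask how far the condition can be relaxed before the estimator itself fails.

For deterministic nodes on an interval, exponential instability is described by Coppersmith and Rivlin [6], Rakhmanov [12], and Adcock, Platte and Shadrin [1]. Mourtada [10] bounds $\kappa_n$ under a small-ball condition, which polynomial spaces do not satisfy uniformly in $k$. We know of no published determination of the instability exponent, or of the breakdown degree, for random points on a multivariate ball.

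In Section 2 we show that the in-sample error studied in [11] needs no condition beyond $N\le n$. An obstruction appears for the integrated risk
$$I_{nN}=E\|f-\hat f_N\|^2,$$
the mean of the out-of-sample error mentioned in the last section of [11]. An exact identity gives a lower bound for this risk under the uniform design on any convex body.

In Section 3 we take the ball in dimension $d\ge2$ and a continuous positive density, with minimum $\varrho_0$ on the boundary. When $N/n\to0$ and $M_N^2$ is at least of order $n\log n$, we prove that
$$\lambda_n=\exp\Big(-(1+o_p(1))\frac{M_N^2}{\varrho_0 n}\Big),$$
with the corresponding asymptotics for all negative moments. In Section 4 we deduce that consistency is lost at $kN\sim\varrho_0n\log n$. For the uniform design on the disc, the condition of [11] reads $k^5=o(n)$, that of [2], [5] reads $k^3=o(n/\log n)$, and the true limit is $k^3\sim2n\log n$.

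## 2. A lower bound on every convex body

We first separate the effect of the dependence from that of the design. Put $r=f-f_N$, and let $\hat r\in\Pi_k$ be the least squares fit to the values $r(X_i)$.

**LEMMA 2.1.** *For any density and $n\ge\max(N,2)$,*
$$I_{nN}=\|r\|^2+E\|\hat r\|^2+v_n+(\sigma_\eta^2-v_n)\frac{n\kappa_n-1}{n-1},\tag{1}$$
$$E\|f-\hat f_N\|_n^2\le\|r\|^2+v_n+\sigma_\eta^2\frac{N-1}{n-1}.\tag{2}$$

*Proof.* The fit to the errors is $\hat\eta(x)=\sum_i\eta_iw_i(x)$, where $w_i(x)=n^{-1}h(x)^TH_n^{-1}h(X_i)$. We have $\sum_iw_i=1$ and $\sum_iw_i^2=K_n$. Given the unordered set of design points, all orderings are equally likely. Hence the conditional mean of $w_i^2$ is $K_n/n$, and that of $w_iw_j$, $i\ne j$, is $(1-K_n)/(n(n-1))$. Since $\sum_{i\ne j}E\eta_i\eta_j=n^2v_n-n\sigma_\eta^2$, the conditional mean of $\hat\eta(x)^2$ equals
$$v_n+(\sigma_\eta^2-v_n)\frac{nK_n(x)-1}{n-1}.$$
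Now $f-\hat f_N=r-\hat r-\hat\eta$, where $r\perp\Pi_k$ and $\hat\eta$ is centred given the design. This gives (1). For (2), use $\sum_iK_n(X_i)=N$ and $\|r-\hat r\|_n\le\|r\|_n$. ■

Thus the term $N/n^\gamma$ of [11] can be replaced by $N/n+n^{-\gamma}$. This additive form is known for other estimators from Efromovich [7] and Yang [15].

For the rest of this section let $\varrho=1$, and place the origin in the interior of $A$. Let $|\cdot|_A$ be the gauge of $A$ and $U=X/|X|_A\in\partial A$. Then $|X|_A$ is independent of $U$, and $|X|_A^d$ is uniform on $[0,1]$. The next lemma applies Crofton's device of moving one random point to the boundary (see [9]) to the log-determinant.

**LEMMA 2.2.** *For the uniform design and $N\le n$,*
$$E\log(1+K_n(U))=E\log(1+K_n(X))+\frac{2kN}{(d+1)(n+1)}.$$

*Proof.* Put $\Delta(x_1,\dots,x_m)=\det\sum_i h(x_i)h(x_i)^T$. For $m\ge N$ this is a nonzero polynomial, so its logarithm is integrable on $A^m$. Passing to the monomial basis shows that it is homogeneous of degree
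$$2\sum_{|\alpha|\le k}|\alpha|=\frac{2dkN}{d+1}.$$
Let $R$ be the largest gauge of the points $X_1,\dots,X_n,X$. Then $E\log R=-1/(d(n+1))$. Divided by $R$, these points have the law of $X_1,\dots,X_n,U$, up to order. Therefore
$$E\log\Delta(X_1,\dots,X_n,X)=E\log\Delta(X_1,\dots,X_n,U)-\frac{2kN}{(d+1)(n+1)}.$$
It remains to use $\Delta(X_1,\dots,X_n,x)=\Delta(X_1,\dots,X_n)(1+K_n(x))$. ■

**THEOREM 2.1.** *For the uniform design on any convex body in $\mathbb R^d$, $d\ge1$, and all $N\le n$,*
$$\kappa_n\ge\frac{d}{(k+1)(k+d)}\Big(\exp\frac{2kN}{(d+1)(n+1)}-1\Big).$$
*In particular, if $\liminf kN/(n\log n)>1$, then $I_{nN}\to\infty$ for every $f$.*

*Proof.* The orthonormal polynomial of degree $j$ for the weight $s^{d-1}$ on $[0,1]$ has square $2j+d$ at $s=1$. Summing over $j\le k$ and applying the Cauchy–Schwarz inequality on each ray gives the trace inequality (cf. [14])
$$Ep(U)^2\le\frac{(k+1)(k+d)}{d}\int p^2\,d\mu,\qquad p\in\Pi_k.\tag{3}$$
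Since $K_n$ is a sum of squares of elements of $\Pi_k$, it may replace $p^2$ in (3). Lemma 2.2 and Jensen's inequality give the first claim. The second follows from (1), because $k^2\asymp(kN)^{2/(d+1)}$ and $v_n\to0$. ■

## 3. The smallest eigenvalue on the ball

From now on $A$ is the closed unit ball, $d\ge2$, and $\varrho$ is continuous and positive on $A$. Put
$$\varrho_0=\min_{\partial A}\varrho,\qquad L=\frac{2kN}{(d+1)\varrho_0n}\asymp\frac{k^{d+1}}n,\qquad\tau(x)=\sqrt{1-|x|^2}.$$
Positive constants $c,C$ may depend on fixed parameters, but not on $n$ or $k$.

We regard functions on $A$ as functions of $z=(x,z_{d+1})$ on the unit sphere $\mathbb S\subset\mathbb R^{d+1}$, whose surface measure is denoted by $\omega$. The measure $\mu$ is the projection of a multiple of $|z_{d+1}|\,d\omega$.

**LEMMA 3.1.** *For $k\ge1$ we have $|h(x)|^2\le Ck^d\min(k,1/\tau(x))$. Moreover, $L\sim M_N^2/(\varrho_0n)$ as $k\to\infty$.*

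*Proof.* For $p\in\Pi_k$, the function $g=p^2z_{d+1}$ is a polynomial on $\mathbb S$ of degree at most $2k+1$. Such polynomials form a rotation invariant space of dimension $O(k^d)$. Hence $\|g\|_\infty^2\le Ck^d\int g^2d\omega$, and so
$$\|g\|_\infty\le Ck^d\int|g|\,d\omega\le Ck^d\|p\|^2.$$
Since $g$ vanishes on the equator, Bernstein's inequality on meridians also gives $|g|\le Ck\tau\|g\|_\infty$. This proves the first claim.

For the second we may take $\varrho=1$. By the divergence theorem, $Ep(U)^2=\|p\|^2+(2/d)\langle p,x\cdot\nabla p\rangle$. The operator $x\cdot\nabla$ has trace $dkN/(d+1)$ on $\Pi_k$. Summing over the basis and using rotation invariance, we get $|h(u)|^2=N+2kN/(d+1)$ for $u\in\partial A$. Restriction to the ball $|x|A$ shows that $|h(x)|^2\le|x|^{-d}|h(u)|^2$. Use this bound when $\tau(x)\le k^{-1/2}$, and the first claim otherwise. ■

In the remainder of this section we assume that $n$ is large and
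$$N/n\to0,\qquad\liminf L/\log n>0.\tag{4}$$
Thus $L\to\infty$, $L=o(k)$, $n\ge ck^2$ and $\log n=O(L)$. We shall use three standard tools.

*The Remez inequality.* Let $Q\ne0$ be a polynomial of degree at most $m$ on a convex body in $\mathbb R^d$, and let $0<a<1$. By the theorem of Brudnyi and Ganzburg [3], the relative volume of the set $\{|Q|\le a\max|Q|\}$ is at most
$$1-\Big(\frac{1-a^{1/m}}{1+a^{1/m}}\Big)^{2d}\le4d\,a^{1/m}.\tag{5}$$

*Taylor approximation.* Let $\Gamma(z,s)$ be the cap of geodesic radius $s\le1$ about $z$, with normal coordinates $y\mapsto z\cos|y|+y\sin|y|/|y|$, $y\perp z$. On lines through $y=0$, any $p\in\Pi_k$ is a trigonometric polynomial of degree at most $k$. By Bernstein's inequality, its Taylor polynomial of degree $m$ in $y$ differs from it on $\Gamma(z,s)$ by at most
$$\big(eks/(m+1)\big)^{m+1}\|p\|_\infty.\tag{6}$$

*Localization.* With $\vartheta$ the geodesic distance from $z$, put $D_z=(2\ell+1)^{-1}\sum_{|j|\le\ell}\cos j\vartheta$. This polynomial of degree $\ell$ on $\mathbb S$ satisfies
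$$D_z(z)=1,\qquad|D_z|\le\min\Big(1,\frac2{\ell\vartheta}\Big),\qquad D_z\ge\frac12\ \text{ on }\Gamma(z,1/\ell).\tag{7}$$
For a polynomial $g$ of degree $m$ on $\mathbb S$, the function $g^\sharp(x)=g(x,\tau(x))^2+g(x,-\tau(x))^2$ belongs to $\Pi_{2m}$.

We begin by studying the quantity
$$T_k=\sup\{\|p\|_\infty:p\in\Pi_k,\ \max_i|p(X_i)|\le1\},$$
which satisfies $K_n\le T_k^2$ on $A$. Let $\mathcal P_z=\{p\in\Pi_k:\|p\|_\infty\le1,\ p(z)\ge1/2\}$. For $V\subset A$, let $\mathcal B(z,t,V)$ be the event that some $p\in\mathcal P_z$ has $|p(X_i)|\le e^{-t}$ at all $X_i\in V$. Take a $1/(2k)$-net $\mathcal N$ of $\mathbb S$ with $O(k^d)$ points. Bernstein's inequality gives
$$\{T_k>e^t\}\subset\bigcup_{z\in\mathcal N}\mathcal B(z,t,A).\tag{8}$$

**LEMMA 3.2.** *Under (4) there is $C_1\ge1$ such that $P(\mathcal B(z,t,A))\le e^{-cLt}$ whenever $t\ge L/2$ and $t+k|z_{d+1}|\ge C_1L$. Consequently,*
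$$P(T_k>e^t)\le e^{-cLt}\quad(t\ge C_1L),\qquad E\log^2(1+T_k^2)=O(L^2).\tag{9}$$

*Proof.* We use a compression argument of the kind found in [4]. Lift the $X_i$ to $\mathbb S$, choosing the signs of the last coordinates independently and fairly.

First let $t\le8k$, and put $s=t/(8k)$, $m=\lceil t\rceil$, $\nu=\binom{m+d}{d}\asymp t^d$. A lifted point falls in $\Gamma(z,s)$ with probability $\pi_0\asymp s^d(s+|z_{d+1}|)$. Hence $n\pi_0\ge cC_1\nu$, with $c$ independent of $C_1$. The points $w$ of this cap with $|w_{d+1}|\le\delta(s+|z_{d+1}|)$ occupy a fraction $O(\delta)$ of it. So every subset occupying a fixed fraction of the cap has probability at least $c\pi_0$.

By (6), on $\mathcal B(z,t,A)$ there is a polynomial $Q(y)$ of degree at most $m$ with $Q(0)=1$ and $|Q|\le4e^{-t}$ at all lifted points in the cap. Choose the one whose coefficient vector has the least Euclidean norm. By Helly's theorem it also solves this minimization problem for a subfamily of at most $\nu$ points. By (5), the set $\{|Q|>4e^{-t}\}$ occupies a fixed fraction of the cap, and all the other points must avoid it. Summing over subfamilies gives, for $C_1$ large,
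$$P(\mathcal B(z,t,A))\le\sum_{j\le\nu}\binom nj\pi_0^j(1-c\pi_0)^{n-j}\le\Big(\frac{Cn\pi_0}{\nu}\Big)^{\nu}e^{-cn\pi_0}\le e^{-c't^d}.$$

For $t>8k$, apply the same argument to $Q=p/p(z)\in\Pi_k$ on the whole of $A$. By (5), the set $\{|Q|\le2e^{-t}\}$ has probability at most $\min(1-c,Ce^{-t/k})\le e^{-c't/k}$. Since $N/n\to0$,
$$P(\mathcal B(z,t,A))\le(en/N)^Ne^{-c't(n-N)/k}\le e^{-cnt/k}.$$
Both bounds are at most $e^{-cLt}$, as $d\ge2$ and $n/k\ge cL$. Now (9) follows from (8). ■

**LEMMA 3.3.** *Let $\varrho=1$, assume (4), and let $a_n\to0$. Then*
$$\sup_{1-a_n\le|x|\le1}E\log(1+K_n(x))\le(1+o(1))L.$$

*Proof.* The leverage of $X$ in the sample $X_1,\dots,X_n,X$ is $K_n(X)/(1+K_n(X))$. By symmetry its mean is $N/(n+1)$, so $P(K_n(X)>1)\to0$. The Cauchy–Schwarz inequality and (9) give $E\log(1+K_n(X))=o(L)$. Lemma 2.2 and rotation invariance now prove the claim for $|x|=1$.

For other $x$, fix $\varepsilon>0$ and put $n'=\lfloor(1-\varepsilon)n\rfloor$. With probability tending to one, uniformly in $x$, the ball $|x|A$ contains at least $n'$ design points. Keeping only the first $n'$ of them can only increase $K_n(x)$. By dilation, the resulting variable has the conditional law of $K_{n'}(u)$ with $|u|=1$. The exceptional event contributes $o(L)$ by (9). Let $\varepsilon\to0$. ■

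The next lemma turns this bound on the mean into a strong tail bound. The reason is that a polynomial can be made to vanish at a small multiple of $L^d$ further points at little cost in degree and size.

**LEMMA 3.4.** *Let $\varrho=1$ and assume (4). Fix $\varepsilon_0,a,C_2>0$, and put $t=(1+\varepsilon_0)L/2$ and $V=\{x\in A:|x|\ge1-a\}$. Then, uniformly in $z$ with $k|z_{d+1}|\le C_2L$,*
$$P(\mathcal B(z,t,V))\le e^{-cL^d}.$$

*Proof.* Fix a small $\varepsilon>0$ and an odd integer $\ell\sim k/t$. By (4) there is a constant $R\ge2$ with $(2/R)^{\varepsilon t}\le e^{-t}/n$. Let $W$ be the projection of $\Gamma(z,R/\ell)$ onto $A$. Then $W\subset V$ and
$$n\mu(W)\le Cn(L/k)^{d+1}\le CL^d.$$
Let $n_W$ be the number of design points in $W$, and put
$$J=\min_{p\in\mathcal P_z}\#\{i:X_i\in W,\ |p(X_i)|>e^{-t}\}.$$
It suffices to bound $P(J=0)$.

*Step 1: a cap on which every $p\in\mathcal P_z$ is large.* Put $\Gamma=\Gamma(z,\delta_2/\ell)$, and approximate $p$ on $\Gamma$ by its Taylor polynomial of degree $\lceil\delta_1t\rceil$. If $\delta_2\le1$ is small in terms of $\delta_1$ and $\varepsilon$, the error (6) is at most $(2e\delta_2/\delta_1)^{\delta_1t}\le e^{-\varepsilon t}$. By (5), the set $\{|p|<e^{-\varepsilon t}\}$ then occupies a fraction at most $Ce^{-\varepsilon/\delta_1}$ of $\Gamma$, with $C=C(d)$. Fix $\delta_1$ so that this is at most $\varepsilon$, and then fix $\delta_2$.

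*Step 2: removing the exceptional points.* Let $b_1,\dots,b_d$ be an orthonormal basis of $z^\perp$, and define
$$\zeta(w)=\big(\sin(\ell\arcsin\langle w,b_i\rangle)\big)_{i\le d}\in[-1,1]^d,\qquad w\in\mathbb S.$$
As $\ell$ is odd, the coordinates of $\zeta$ are polynomials of degree $\ell$. On $\Gamma$ the map $\zeta$ is injective, with Jacobian of order $\ell^d$. Put $m=\lfloor\delta_3t\rfloor$, where $\delta_3\le\varepsilon$, and $\nu=\binom{m+d}{d}\asymp L^d$.

Suppose that $J<\nu/2$, and let $p$ attain the minimum defining $J$. By counting dimensions, there is a polynomial $Q$ of degree at most $m$, with $\max_{[-1,1]^d}|Q|=1$, such that $Q\circ\zeta$ vanishes at both lifts of each of the $J$ exceptional points. By (5), the set $\{|Q\circ\zeta|<e^{-\varepsilon t}\}$ occupies a fraction at most $C(d)\delta_2^{-d}e^{-\varepsilon/\delta_3}$ of $\Gamma$. Fix $\delta_3$ so that this is at most $\varepsilon$. Put
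$$\tilde p=p\cdot\big(D_z^{\lceil\varepsilon t\rceil}\cdot(Q\circ\zeta)\big)^\sharp\in\Pi_{\tilde k},\qquad\tilde k=\lfloor(1+6\varepsilon)k\rfloor.$$

At design points in $W$ we have $|\tilde p|\le2e^{-t}$. Outside $W$, (7) gives $|\tilde p|\le2e^{-t}/n$. On a fraction at least $1-2\varepsilon$ of $\Gamma$ we have $|\tilde p|\ge e^{-5\varepsilon t}$. On that part of $\Gamma$, the function $\tilde K_n$ corresponding to degree $\tilde k$ therefore satisfies
$$\log(1+\tilde K_n)+\log(4n_W+4)\ge(2-10\varepsilon)t.$$
The left side is always nonnegative. Average it over $\Gamma$ and take expectations. Lemma 3.3 for degree $\tilde k$, together with $E\log(4n_W+4)=O(\log L)$, yields
$$(1-2\varepsilon)(1-5\varepsilon)(1+\varepsilon_0)\,P(J<\nu/2)\le(1+6\varepsilon)^{d+1}+o(1).$$
If $\varepsilon$ is small in terms of $\varepsilon_0$ and $d$, then $P(J\ge\nu/2)$ stays bounded away from zero.

*Step 3: concentration.* Deleting $X_i$ decreases $J$ by an amount between $0$ and $1_W(X_i)$. The Doob martingale of $J$ therefore has differences bounded by $1$, each with conditional variance at most $\mu(W)$. Freedman's inequality [8] gives
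$$P(|J-EJ|\ge s)\le2\exp\Big(-\frac{s^2}{2n\mu(W)+2s}\Big).$$
For $s=\nu/4$ the right side is at most $e^{-cL^d}$. Step 2 then forces $EJ\ge\nu/4$, and hence $P(J=0)\le e^{-cL^d}$. ■

**THEOREM 3.1.** *Let $A$ be the unit ball, $d\ge2$, let $\varrho$ be continuous and positive, and assume (4). Then*
$$\frac{\log(1/\lambda_n)}{L}\to1\ \text{ in probability},\qquad\frac{\log E\lambda_n^{-q}}{L}\to q\ \text{ for every }q>0.$$
*The same holds with $T_k^2$ in place of $1/\lambda_n$. Moreover, for every $\varepsilon>0$,*
$$P\big(n^{-1}\operatorname{tr}H_n^{-1}\ge k^{-2}e^{(1-\varepsilon)L}\big)\to1.\tag{10}$$

*Proof.* We use the following coupling. Suppose two i.i.d. samples have sizes $n_1,n_2\asymp n$ and positive densities with $n_1\varrho_1\le(1-c)n_2\varrho_2$ on a fixed set $V$. They can be coupled so that, outside an event of probability $e^{-c'n}$, all points of the first sample in $V$ belong to the second. Indeed, thin the second sample in $V$ to intensity $n_1\varrho_1/(1-c)$ and compare the two binomial counts.

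*Upper bound for $T_k$.* Choose a shell $V=\{|x|\ge1-a\}$ on which $\varrho\ge(1-\varepsilon)\varrho_0$. Couple the design on $V$ with a uniform sample of size $\lfloor(1-2\varepsilon)\varrho_0n\rfloor$, whose parameter is $L'\sim L/(1-2\varepsilon)$. Take $t=(1+\varepsilon)L'/2$ in (8). When $k|z_{d+1}|\le C_1L$, apply Lemma 3.4 to the uniform sample. Otherwise apply Lemma 3.2 to the original one. This gives $P(T_k>e^t)\le e^{-cL^2}$. In view of (9), and since $\varepsilon$ is arbitrary,
$$ET_k^{2q}\le e^{(q+o(1))L},\qquad q>0.\tag{11}$$

*Upper bound for $1/\lambda_n$.* Put $\Omega=\{x\in A:\tau(x)<L^3/k\}$, $\ell=\lceil k/L\rceil$ and $k_1=k+2d\ell\sim k$. For $p\in\Pi_k$ and $z\in\mathbb S$, the definition of $T_{k_1}$, applied to $p\,(D_z^d)^\sharp$, gives
$$p(z)^2\le T_{k_1}^2\sum_ip(X_i)^2\,(D_z^d)^\sharp(X_i)^2.$$
By (7), $\int D_z(w)^{4d}\,d\omega(z)\le C\ell^{-d}$ for every $w$. Integration over $\Omega$ yields
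$$\int_\Omega p^2\varrho\,d\mu\le C\frac{L^3}{k}\ell^{-d}\,nT_{k_1}^2\|p\|_n^2\le CL^{d+2}T_{k_1}^2\|p\|_n^2.\tag{12}$$

We now use the matrix Chernoff inequality [13], as in [5]. It states that if independent positive semidefinite $N\times N$ matrices have norms at most $\beta$ and their means add up to the identity, then the smallest eigenvalue of their sum is below $1/2$ with probability at most $Ne^{-1/(8\beta)}$. Apply it to
$$n^{-1}h(X_i)h(X_i)^T1_{A\setminus\Omega}(X_i)+n^{-1}E\big[h(X)h(X)^T1_\Omega(X)\big].$$
By Lemma 3.1 we may take $\beta=CL^{-2}$. Thus, outside an event of probability $e^{-cL^2}$,
$$\tfrac12\|p\|^2\le\|p\|_n^2+\int_\Omega p^2\varrho\,d\mu\qquad\text{for all }p\in\Pi_k,$$
and (12) gives $1/\lambda_n\le CL^{d+2}T_{k_1}^2$. On the exceptional event use $1/\lambda_n\le nT_k^2$ and the Cauchy–Schwarz inequality. By (11), $E\lambda_n^{-q}\le e^{(q+o(1))L}$.

*Lower bounds.* First let $\varrho=1$ and $|u|=1$, and put $Z=L^{-1}\log(1+K_n(u))$. Lemma 2.2 gives $EZ\ge1-o(1)$, while (11) gives $E(Z-1)_+\to0$. Hence $Z\to1$ in probability.

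For general $\varrho$, choose $u_0\in\partial A$ and $a>0$ such that $\varrho\le(1+\varepsilon)\varrho_0$ on $V=\{x\in A:|x-u_0|\le2a\}$. Couple the design on $V$ with a uniform sample $(X_i')$ of size $\lceil(1+2\varepsilon)\varrho_0n\rceil$. Put $k'=\lfloor(1-\varepsilon)k\rfloor$, so that the parameter for this sample and degree is $L'=(1-O(\varepsilon))L$.

Let $u\in\partial A$ satisfy $|u-u_0|\le a$. By the uniform case and (11), with probability tending to one uniformly in $u$, there is $p\in\Pi_{k'}$ with
$$\sum_ip(X_i')^2\le1,\qquad p(u)^2\ge e^{(1-\varepsilon)L'},\qquad\|p\|_\infty\le e^{L}.$$
Multiply $p$ by $((1+\langle x,u\rangle)/2)^{k-k'}$. This factor lies in $[0,1]$, equals $1$ at $u$, and is at most $e^{-ck}$ outside $V$. Since $L+\log n=o(k)$, the squares of the product at the original design points add up to at most $2$. Therefore
$$K_n(u)\ge e^{(1-O(\varepsilon))L}\tag{13}$$
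with probability tending to one, uniformly in such $u$.

We have $K_n(u)\le T_k^2$, and $K_n(u)\le CL/\lambda_n$ by Lemma 3.1. This proves the lower bounds for $T_k$ and $1/\lambda_n$. By Fubini's theorem, with probability tending to one (13) holds on at least half of the boundary patch $|u-u_0|\le a$. Since $n^{-1}\operatorname{tr}H_n^{-1}=\int K_n\varrho\,d\mu$, inequality (3) gives (10). ■

## 4. Asymptotic integrated risk

Theorem 3.1 determines the risk of the untruncated estimator. The approximation condition below holds, for example, for Lipschitz functions.

**THEOREM 4.1.** *Let $A$ be the unit ball, $d\ge2$, and let $\varrho$ be continuous and positive. Assume that $\|f-f_N\|=O(N^{-1/d})$, $k\to\infty$ and $kN/(\varrho_0n\log n)\to\theta\in[0,\infty)$. Then*

(a) *for $\theta<1/2$,*
$$I_{nN}=v_n+(1+o(1))\big(\|f-f_N\|^2+\sigma_\eta^2N/n\big);$$

(b) *for $\theta\ge1/2$,*
$$I_{nN}=v_n+n^{2(\theta-1)/(d+1)+o(1)}.$$

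*Proof.* Put $b=\lim L/\log n=2\theta/(d+1)$. We have $N/n\le n^{-1/(d+1)+o(1)}$. If $b>0$, then (4) holds, and both $N/n$ and $1/k$ equal $n^{-1/(d+1)+o(1)}$. Theorem 3.1 gives
$$E\lambda_n^{-q}\le n^{qb+o(1)},\qquad q>0.\tag{14}$$
This remains true for $b=0$, because $\lambda_n$ is nonincreasing in $k$. Since $\lambda_n\ge\lambda_{n-1}/2$ for the same degree, and $\lambda_{n-1}$ is independent of $X_n$, we also have
$$E\big(\lambda_n^{-q}\|r\|_n^2\big)=E\big(\lambda_n^{-q}r(X_n)^2\big)\le n^{qb+o(1)}\|r\|^2.\tag{15}$$
Taking $q$ large shows that the event $\{1/\lambda_n>n^{b+\varepsilon}\}$ contributes $O(n^{-s})$ to $E\lambda_n^{-1}$ and $O(n^{-s})\|r\|^2$ to $E(\lambda_n^{-1}\|r\|_n^2)$, for every $s$.

*The variance.* Use the identity $1/\lambda=2-\lambda+(1-\lambda)^2/\lambda$ and $E\operatorname{tr}H_n=N$. With $\|\cdot\|_F$ the Frobenius norm, they give
$$0\le n\kappa_n-N\le E\big(\lambda_n^{-1}\|H_n-I\|_F^2\big).$$
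By Lemma 3.1, $\|H_n-I\|_F$ is bounded by a power of $n$, and
$$E\|H_n-I\|_F^2\le\frac{E|h(X)|^4}{n}\le\frac{Ck^{2d}}n\int_0^1\min(k,1/\tau)^2\,\tau\,d\tau\le\frac{CN^2\log k}{n}.$$
Hence
$$0\le\kappa_n-N/n\le n^{b+o(1)}(N/n)^2.$$
For $\theta<1/2$ this gives $\kappa_n\sim N/n$. For $\theta\ge1/2$, together with (10), it gives $\kappa_n=n^{b-2/(d+1)+o(1)}$.

*The bias.* We have $\|\hat r\|^2\le\lambda_n^{-1}\|r\|_n^2$ and $\|r\|^2=O(k^{-2})$. If $b>0$, then (15) gives $E\|\hat r\|^2\le n^{b-2/(d+1)+o(1)}$. This is $o(N/n)$ in case (a), and within the stated order in case (b).

If $b=0$, we also use $\|\hat r\|^2\le\lambda_n^{-2}|\xi|^2$, where $\xi=n^{-1}\sum_ir(X_i)h(X_i)$. This vector is centred, so $E|\xi|^2\le CL\|r\|^2$ by Lemma 3.1. Splitting at $1/\lambda_n=n^\varepsilon$ gives $E\|\hat r\|^2\le n^{o(1)}L\|r\|^2$. When $k\ge n^{1/(2d+2)}$, this is $o(L/k)=o(N/n)$. Otherwise $L=O(n^{-1/2})$, and it is $o(\|r\|^2)$.

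Substitution in (1) proves both assertions. ■

**COROLLARY 4.1.** *Under the assumptions of Theorem 4.1, $I_{nN}\to0$ if $\theta<1$ and $I_{nN}\to\infty$ if $\theta>1$. The critical degree is thus*
$$k\sim(d!\,\varrho_0\,n\log n)^{1/(d+1)}.$$
*The divergence needs no approximation condition on $f$.*

*Proof.* Use Theorem 4.1, $v_n\to0$ and $N\sim k^d/d!$. The last claim follows from (1) and (10). ■

## 5. Conclusions

For polynomials on a ball in dimension $d\ge2$, the condition $NM_N^2/n\to0$ of [11] can be relaxed to
$$M_N^2\le\Big(\frac{2}{d+1}-\varepsilon\Big)\varrho_0\,n\log n$$
without losing mean-square consistency for the functions in Theorem 4.1. The constant $2/(d+1)$ cannot be increased. Long-range dependence contributes the additive term $v_n=O(n^{-\gamma})$ and does not move the threshold.

For $0<\theta<1/2$ the eigenvalue $\lambda_n$ tends to zero like a power of $n$. The truncated estimator of [11] is then zero with probability tending to one, while the untruncated estimator still has the classical risk. By (10), the divergence for $\theta>1$ occurs for typical designs, so discarding rare ones does not remove it.

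For i.i.d. Gaussian errors, $\sigma_\eta^2\kappa_n$ is the exact minimax risk over $\Pi_k$ [10]. In that model the estimates of $\kappa_n$ above give the same threshold for all estimators.

Theorem 2.1 and Corollary 4.1 show that, for uniform designs, no convex body admits an asymptotically larger degree than the ball. We do not claim that Theorem 2.1 is sharp for bodies other than ellipsoids. Nor do we claim sharpness for $d=1$, where a probability bound $e^{-cL^d}$ no longer outweighs factors of size $e^{qL}$. Consistency at $\theta=1$ is not decided here.

## References

[1] B. Adcock, R. B. Platte and A. Shadrin, *Optimal sampling rates for approximating analytic functions from pointwise samples*, IMA J. Numer. Anal. 39 (2019), 1360–1390.

[2] A. Belloni, V. Chernozhukov, D. Chetverikov and K. Kato, *Some new asymptotic theory for least squares series: pointwise and uniform results*, J. Econometrics 186 (2015), 345–366.

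[3] Yu. A. Brudnyi and M. I. Ganzburg, *On an extremal problem for polynomials in n variables*, Math. USSR-Izv. 7 (1973), 345–356.

[4] G. C. Calafiore and M. C. Campi, *The scenario approach to robust control design*, IEEE Trans. Automat. Control 51 (2006), 742–753.

[5] A. Cohen, M. A. Davenport and D. Leviatan, *On the stability and accuracy of least squares approximations*, Found. Comput. Math. 13 (2013), 819–834.

[6] D. Coppersmith and T. J. Rivlin, *The growth of polynomials bounded at equally spaced points*, SIAM J. Math. Anal. 23 (1992), 970–983.

[7] S. Efromovich, *How to overcome the curse of long-memory errors*, IEEE Trans. Inform. Theory 45 (1999), 1735–1741.

[8] D. A. Freedman, *On tail probabilities for martingales*, Ann. Probab. 3 (1975), 100–118.

[9] M. G. Kendall and P. A. P. Moran, *Geometrical Probability*, Griffin, London, 1963.

[10] J. Mourtada, *Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices*, Ann. Statist. 50 (2022), 2157–2178.

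[11] W. Popiński, *Orthogonal series regression estimation under long-range dependent errors*, Appl. Math. (Warsaw) 28 (2001), 457–466.

[12] E. A. Rakhmanov, *Bounds for polynomials with a unit discrete norm*, Ann. of Math. 165 (2007), 55–88.

[13] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math. 12 (2012), 389–434.

[14] T. Warburton and J. S. Hesthaven, *On the constants in hp-finite element trace inverse inequalities*, Comput. Methods Appl. Mech. Engrg. 192 (2003), 2765–2773.

[15] Y. Yang, *Nonparametric regression with dependent errors*, Bernoulli 7 (2001), 633–655.
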